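\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{The worst case of the Random-Edge simplex method in dimension four is superlinear but subquadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, the diameter of a polytope is at most linear in the number $n$ of its facets.
We show that the simplex method with the Random-Edge rule does not obey even an almost-linear bound:
it can need $\Omega(n^{4/3}/\log n)$ pivots on a simple $4$-dimensional polytope.
We also prove that, for a generic objective function on a simple $4$-polytope with $n$ facets and $N$ vertices, the expected number of pivots is $O(\sqrt{nN})$, and hence $O(n^{3/2})$.
The bound $O(\sqrt{nN})$ is optimal up to a factor of $\log n$ whenever $n \le N \le n^{5/3}$.
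\end{abstract}

\section{Introduction}\label{sec:intro}

By a \emph{program} we mean a pair $(P,f)$, where $P$ is a simple polytope and $f$ is a linear function which is not constant on any edge of $P$.
Thus a program is a nondegenerate linear programming problem with a bounded feasible region.
We maximize $f$, and direct every edge toward its endpoint with the larger value.
The simplex method with the \emph{Random-Edge} rule starts at a given vertex and repeatedly moves along an outgoing edge chosen uniformly at random, until it reaches the optimum.
Each move is a \emph{pivot}.
Let $R(d,n)$ be the largest expected number of pivots, over all $d$-dimensional programs with at most $n$ facets and all starting vertices.
We write $R(d,n,N)$ if, in addition, the polytope has at most $N$ vertices.

Diameter bounds are especially good in the \emph{tail}, that is, when $n$ is large compared with $d$.
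Larman~\cite{La70} bounded the diameter of a polytope by $2^{d-3}n$.
Gallagher and Kim~\cite{GaKi16} and Mizuno and Sukegawa~\cite{MiSu16} derived tail--almost--linear bounds, of the form $n^{1+\epsilon}$ for large $n$, from the Kalai--Kleitman inequality; see also \cite{LiGeYe26}.
These results say that short paths exist.
For the simplex method, which motivates them, one needs to know the length of the path actually taken.
Several deterministic rules take $\Theta(n^{\lfloor d/2\rfloor})$ pivots in fixed dimension, as many as the number of vertices allows~\cite{AmZi99}.
We ask whether choosing the edge at random is enough to obtain a tail--almost--linear bound.

For $d=3$ there are only $O(n)$ vertices, and Kaibel, Mechtel, Sharir, and Ziegler~\cite{KaMeShZi05} placed $R(3,n)/n$ asymptotically between $1.3473$ and $1.4943$.
The superpolynomial lower bound of Friedmann, Hansen, and Zwick~\cite{FrHaZw11} needs a dimension that grows with $n$.
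The question first becomes nontrivial for $d=4$, where there can be $n(n-3)/2$ vertices.
The closest earlier result treats the standard polytopes attaining this number.

\begin{thm}[Gillmann~\cite{Gi06}]\label{Gi06}
Random-Edge takes $O(n)$ expected pivots on every program whose polytope is combinatorially equivalent to the dual of a cyclic $4$-polytope and has $n$ facets.
\end{thm}\noindent
The method of \cite{Gi06} also applies to products of two polygons.
For general polytopes, G\"artner and Kaibel~\cite{GaKa07} proved $R(d,n,N)\le 13N/\sqrt{d}$.
We have found no published estimate of $R(4,n)$ of better order than $\Omega(n)$ and $O(n^2)$.

We improve both estimates by polynomial factors.
In particular, Theorem~\ref{Gi06} does not extend to all simple $4$-polytopes.
The proofs draw on the following earlier ideas:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] the deformed products of Amenta and Ziegler~\cite{AmZi99},
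\item[-] the use of vertex truncations to influence Random-Edge, as in \cite{Br95,KaMeShZi05},
\item[-] the removal of a diagonally bounded part of a grid by one hyperplane, used in dual form by Nevo, Santos, and Wilson~\cite{NeSaWi16},
\item[-] the standard proof of the discrete Cheeger inequality, see, e.g., \cite{Do84}.
\end{itemize}

\section{Main results}\label{sec:main}

All implied constants are absolute, and $\log$ denotes the binary logarithm.
Our main result is the lower bound.

\begin{thm}\label{Lower}
There is a constant $c>0$ with the following property.
If $n$ is sufficiently large and $n\le N\le n^{5/3}$, then some $4$-dimensional program with at most $n$ facets and at most $N$ vertices has a starting vertex from which Random-Edge takes at least
\[ c\,\frac{\sqrt{nN}}{\log n} \]
pivots with probability at least $1-1/n$.
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}
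\end{thm}\noindent
In this range of $N$, at most the logarithmic factor can be improved.

\begin{thm}\label{Upper}
For all $n,N\ge5$, we have $R(4,n,N)=O(\sqrt{nN})$.
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}
\end{thm}

\begin{cor}\label{Cor}
As $n\to\infty$, the following hold:
\begin{itemize}
\item[\rm{a)}] $R(4,n)=\Omega(n^{4/3}/\log n)$ and $R(4,n)=O(n^{3/2})$,
\item[\rm{b)}] for fixed $\beta\in[1,5/3]$, $R(4,n,\lfloor n^{\beta}\rfloor)=n^{(1+\beta)/2+o(1)}$,
\item[\rm{c)}] for fixed $d$, the tail--almost--linear bound $R(d,n)\le n^{1+o(1)}$ holds if and only if $d\le 3$.
\end{itemize}
\begin{proof}
The two theorems give b).
For a), take $N=\lfloor n^{5/3}\rfloor$ in Theorem~\ref{Lower}, and use the upper bound theorem $N\le n(n-3)/2$~\cite{Mc70} in Theorem~\ref{Upper}.
For c), a polytope of dimension $d\le3$ has at most $2n$ vertices.
For $d>4$, take the product of a $4$-dimensional example with $[0,1]^{d-4}$, add the new coordinates to the objective function, and start with all of them equal to $1$.
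No pivot changes these coordinates, so $R(d,n)\ge R(4,n-2(d-4))$.
\end{proof}
\end{cor}

\section{Proof of Theorem~\ref{Lower}}\label{sec:lower}

Fix integers $L\ge M\ge 1$, $m>h\ge 1$, and $r\ge1$.
We start from a polytope in which $M$ two-dimensional faces cross $L$ others, and we round off each of these faces by $m$ new facets.
This costs $(L+M)m$ facets and turns every one of the $LM$ crossings into a directed $m\times m$ grid.
Random-Edge spends at least $m$ pivots in such a grid and stays close to its diagonal.
We therefore need to control the walk only near the far corner, from which we send it to the first corner of the next grid.

Whenever a step of the construction leaves $f$ constant on some edge, we perturb $f$ slightly.
This does not change the direction of any edge on which $f$ was nonconstant.

\subsection{Steering the walk at a vertex}

To \emph{truncate} a vertex $v$ of a simple $4$-polytope, we choose one point close to $v$ on each of its four edges, and cut off $v$ by the hyperplane through these points.
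The polytope remains simple, and it gains one facet and three vertices.
The four new vertices are pairwise adjacent, and the old edges keep their directions.
The new vertices on incoming edges have smaller values of $f$ than those on outgoing edges.
Within each of these two classes, we can prescribe the order of the values.

\begin{lem}\label{lem:guide}
Let $v$ be a vertex with at least one incoming edge, and let $e$ be an outgoing edge at $v$.
By at most $2r+1$ truncations near $v$, we can replace $v$ with a cluster of vertices such that Random-Edge, entering the cluster along any edge, leaves it along $e$ with probability at least $1-2^{1-r}$.
\begin{proof}
We first show how to suppress one outgoing edge $e'$ at a vertex $u$ which has an incoming edge and at least two outgoing edges.
Truncate $u$.
Call the new vertices on outgoing edges \emph{upper}, and make the vertex $u'$ on $e'$ the lowest of them.
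From a new vertex which is not upper, all outgoing edges lead to new vertices, and there is one to each upper vertex.
Hence the first upper vertex visited by an entering walk is uniformly distributed.
If it is not $u'$, then $u'$ is never visited.
So $u'$ is visited with probability at most $1/2$.

The vertex $u'$ again has an incoming edge and at least two outgoing edges, including $e'$, so we can repeat the operation at $u'$.
A walk enters each cluster at most once, because contracting the cluster restores an acyclic graph.
After $r$ truncations, an entering walk thus uses $e'$ with probability at most $2^{-r}$.

Now truncate $v$ so that the new vertex $v_e$ on $e$ is the highest.
There are at most two other outgoing edges of $v$.
The new vertex on such an edge $e'$ also has an outgoing edge to $v_e$, so we can suppress $e'$ there.
The optimum is not in the cluster, so the walk must leave it, and the claim follows.
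\end{proof}
\end{lem}\noindent
We call this operation \emph{guiding $v$ along $e$}.
Guiding several vertices one after another leaves the choices of Random-Edge at all other vertices unchanged.

\subsection{A deformed product with bypasses}

Put $J=2L+1$, and let $Y\subset\mathbb{R}^2$ be the polygon with vertices $y^j=(j/J,\,j^2/J^2)$ for $1\le j\le J$.
For $(x,y)\in\mathbb{R}^2\times\mathbb{R}^2$, define
\[ \xi_i(y)=i+\frac{(-1)^i y_1}{3}\quad(1\le i\le M), \qquad
a_k=x_2-\sum_{i=1}^{k}\bigl(x_1-\xi_i(y)\bigr)\quad(0\le k\le M), \]
and
\[ P_0=\{(x,y): y\in Y,\ x_1\ge0,\ x_2\le (M+1)^2,\ a_0,\dots,a_M\ge0\}. \]
For every $y\in Y$ we have $0<\xi_1(y)<\dots<\xi_M(y)<M+1$.
So the section of $P_0$ at $y$ is a polygon with the same $M+3$ side directions, and its vertices depend affinely on $y$.
Therefore $P_0$ is combinatorially a product of two polygons.
Let $f$ be a small perturbation of $x_1$.

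We call the $2$-face $A_i=P_0\cap\{a_{i-1}=a_i=0\}$ the $i$th \emph{row}, for $1\le i\le M$, and the $2$-face $B_j=P_0\cap\{y=y^j\}$ the $j$th \emph{column}.
The rows are pairwise disjoint, and so are the columns.
The faces $A_i$ and $B_j$ share exactly one vertex $v_{ij}$, at which $x_1=\xi_i(y^j)$.
Consequently, the edges are directed as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] The path $v_{i1},\dots,v_{iJ}$ is directed forward for even $i$ and backward for odd $i$.
\item[-] In its column, $v_{ij}$ has one incoming edge, which lies in the facet $a_{i-1}=0$, and one outgoing edge, which lies in the facet $a_i=0$. For $i<M$, the latter leads to $v_{i+1,j}$.
\end{itemize}
The $LM$ vertices $v_{ij}$ with even $j$ are called \emph{crossings}.

Between two consecutive crossings of a row $A_i$ lies a vertex $v_{ij}$ with odd $j$.
Truncate it.
Let $p_1,p_2,p_3,p_4$ be the new vertices on the incoming row edge, the incoming column edge, the outgoing column edge, and the outgoing row edge, respectively.
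Choose them with $f(p_1)<f(p_2)$, so that $p_1$ is the lowest.
Next truncate $p_1$.
Let $q_1$ be the new vertex on its incoming edge, and let $q_2,q_3,q_4$ be those on the edges toward $p_2,p_3,p_4$.
Choose them with $f(q_3)<f(q_2)$.
We obtain a directed path
\begin{equation}\label{eq:bypass}
q_1\to q_3\to q_2\to p_2\to p_4,
\end{equation}
which we call a \emph{bypass}.
Its ends lie on $A_i$, and its three inner vertices lie on no row and on no even column.
It leaves $A_i$ within the facet $a_i=0$, and it returns to $A_i$ within the other facet $a_{i-1}=0$.

Let $P_1$ be the polytope with all the bypasses.
It has $O(LM)$ facets and $O(LM)$ vertices.

\subsection{Turning crossings into grids}

Define the points
\[ z_k=(k,\,m-k)-\frac{k(m-k)}{4m^2}\,(1,1) \qquad (0\le k\le m), \]
and put $K=\mathrm{conv}\{z_0,\dots,z_m\}+\mathbb{R}^2_{+}$.
The points form a strictly convex chain, along which the first coordinate increases from $0$ and the second decreases to $0$.
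So they are the vertices of $K$, and $K$ is cut out of the quadrant $\mathbb{R}^2_+$ by $m$ inequalities with positive coefficients.
Exchanging the two coordinates maps $z_k$ to $z_{m-k}$.

Call the rows and the even columns of $P_1$ \emph{marked}.
For each facet, fix an affine \emph{slack} function which vanishes on the facet and is positive in the interior.
For each marked face, with slacks $a,a'$ of the two facets containing it, impose
\[ (a,a')\in\varepsilon K. \]
Let $P_2$ be the resulting polytope.
We say that a point has \emph{index} $k$ for this face if $(a,a')=\varepsilon z_k$.
For the row $A_i$, we always take $(a,a')=(a_{i-1},a_i)$.

\begin{lem}\label{lem:bevel}
For all sufficiently small $\varepsilon>0$, the polytope $P_2$ is simple, and its graph arises from that of $P_1$ as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm{a)}] A vertex on no marked face is unchanged. A vertex $v$ on exactly one marked face becomes a path $v[0],\dots,v[m]$, labeled by the index. A crossing $v$ becomes a grid $v[k,l]$, $0\le k,l\le m$, labeled by the indices for its row and column.
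\item[\rm{b)}] An edge of a marked face becomes $m+1$ parallel copies, one for each index of that face. Every other edge has one copy. All copies keep their directions.
\item[\rm{c)}] If an edge meets a marked face only in an endpoint, then its copies are attached there at index $0$ for that face if the edge lies in $a=0$, and at index $m$ if it lies in $a'=0$.
\end{itemize}
\begin{proof}
Each new inequality has the form $\alpha a+\alpha'a'\ge\varepsilon$, where $\alpha,\alpha'>0$ do not depend on $\varepsilon$.
Suppose that four independent inequalities define a vertex of $P_2$ for arbitrarily small $\varepsilon$.
These vertices converge to a point of $P_1$ at which all the slacks occurring in the four inequalities vanish.
The linear parts of these slacks have rank four, so the point is a vertex of $P_1$.
Thus, for small $\varepsilon$, every vertex of $P_2$ is near a vertex of $P_1$.

Near a vertex of $P_1$, its four slacks are affine coordinates.
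In these coordinates $P_2$ coincides with $\mathbb{R}^4_+$, $\varepsilon K\times\mathbb{R}^2_+$, or $\varepsilon K\times\varepsilon K$, according to the number of marked faces through the vertex.
This proves simplicity and a).
Each unbounded edge of such a product is parallel and close to an edge of $P_1$, so in $P_2$ it ends near the other endpoint of that edge.
If that edge belongs to a marked face, then $(a,a')$ is constant along its copy.
This proves b).
Finally, the two unbounded edges of $K$ start at $z_0$ on the axis $a=0$ and at $z_m$ on the axis $a'=0$, which proves c).
\end{proof}
\end{lem}

Consider a crossing $v$, with row slacks $(a,a')$.
Order its column slacks $(b,b')$ so that the incoming row edge lies in $b=0$ and the outgoing row edge lies in $b'=0$.
By the symmetry of $K$, this choice affects only the labels of the grid.
An edge at $v$ along which $a$ or $b$ increases is outgoing, and an edge along which $a'$ or $b'$ increases is incoming.
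Hence
\[ f=f(v)+\alpha a-\alpha'a'+\beta b-\beta'b' \quad\text{with}\quad \alpha,\alpha',\beta,\beta'>0. \]
For $k,l<m$, the vertex $v[k,l]$ therefore has exactly two outgoing edges, namely
\begin{equation}\label{eq:grid}
v[k,l]\to v[k+1,l] \quad\text{and}\quad v[k,l]\to v[k,l+1].
\end{equation}

Order the crossings row by row, following the direction of each row.
Let $v'$ be the crossing after $v$.
If both are in the same row, then \eqref{eq:bypass} and Lemma~\ref{lem:bevel} give the directed path
\begin{equation}\label{eq:link}
v[m,m]\to q_1[m]\to q_3\to q_2\to p_2\to p_4[0]\to v'[0,0].
\end{equation}
This is the purpose of the bypass: it takes the row index from $m$ back to $0$ in four steps.
If $v'$ is in the next row, then $v$ and $v'$ are adjacent in a column.
The two rows have opposite directions, so $b$ and $b'$ exchange their roles, and there is an edge
\begin{equation}\label{eq:turn}
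v[m,m]\to v'[0,0].
\end{equation}

\subsection{Removing the vertices far from the diagonals}

This step serves only to reduce the number of vertices.
For each crossing $v$, put
\[ \sigma=\frac{a+a'+b+b'}{\varepsilon},\qquad \tau=\frac{a-a'-b+b'}{2\varepsilon}, \]
and impose the two inequalities
\begin{equation}\label{eq:cap}
\pm\tau\le h+\frac12+\sigma-2m.
\end{equation}
At $v[k,l]$ we have $\tau=k-l$ and $2m-\frac14\le\sigma\le 2m$.
So this vertex satisfies both inequalities strictly if $|k-l|\le h$, and it violates one of them otherwise.

On all of $P_2$ we have $\sigma\ge2m-\frac14$, so the right-hand side of \eqref{eq:cap} is positive.
Thus the two closed parts of $P_2$ cut off by \eqref{eq:cap} are disjoint.
Since $|\tau|\le\sigma/2$ on $P_2$, both parts lie in $P_2\cap\{\sigma\le4m\}$.
For small $\varepsilon$, these sets are disjoint for different crossings, and each contains no vertex outside its own grid.

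The resulting polytope $P_3$ is therefore simple.
A cut creates one vertex on each edge of which it removes exactly one endpoint, and there are $O(m)$ such edges.
Each grid retains $O(mh)$ vertices, so $P_3$ has $O(LMmh)$ vertices.
The paths \eqref{eq:link} and \eqref{eq:turn} are intact, and \eqref{eq:grid} remains true for $k,l<m$ with $|k-l|<h$.

\subsection{The walk and the choice of parameters}

For each crossing $v$ except the last, apply Lemma~\ref{lem:guide} as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] For $m-h<k<m$, guide $v[k,m]$ toward $v[k+1,m]$, and $v[m,k]$ toward $v[m,k+1]$.
\item[-] Guide each vertex of the path \eqref{eq:link} or \eqref{eq:turn}, except $v'[0,0]$, along that path.
\end{itemize}
At most $2h+4\le 6h$ vertices per crossing are guided.
The final polytope $P$ has
\begin{equation}\label{eq:size}
O(Lm+LMhr)\ \text{facets}\qquad\text{and}\qquad O\bigl(LMh(m+r)\bigr)\ \text{vertices}.
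\end{equation}

Start Random-Edge at the corner $v[0,0]$ of the first grid.
Suppose that the walk has reached the corner $v[0,0]$ of some grid.
By \eqref{eq:grid}, the difference $k-l$ performs a simple symmetric random walk until $|k-l|=h$ or $\max\{k,l\}=m$.
This takes at most $2m$ steps.
By Hoeffding's maximal inequality~\cite{Ho63}, a simple symmetric random walk reaches absolute value $h$ within $t$ steps with probability at most $2e^{-h^2/(2t)}$.
So, except with probability $2e^{-h^2/(4m)}$, the walk arrives at $\max\{k,l\}=m$ with $|k-l|<h$, after at least $m$ pivots.
Unless one of the guides fails, it then proceeds to the corner $v'[0,0]$ of the next grid, if there is one.
Hence Random-Edge takes at least $LMm$ pivots, except with probability at most
\begin{equation}\label{eq:fail}
LM\left(2e^{-h^2/(4m)}+12h\,2^{-r}\right).
\end{equation}

Now let $n$ be large, let $n\le N\le n^{5/3}$, and put
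\[ \lambda=\lceil\log n\rceil,\qquad m=M^2\lambda^3,\qquad h=4M\lambda^2,\qquad r=4\lambda. \]
Then $m>h$.
By \eqref{eq:size}, there is an absolute constant $C\ge1$ such that $P$ has at most $CLM^2\lambda^3$ facets and at most $CLM^4\lambda^5$ vertices.

First suppose that $\sqrt{N/n}\ge C\lambda$, and take
\[ M=\left\lfloor\frac{\sqrt{N/n}}{C\lambda}\right\rfloor,\qquad L=\left\lfloor\frac{n}{CM^2\lambda^3}\right\rfloor. \]
The assumption $N\le n^{5/3}$ gives $CM^3\lambda^3\le n$, so $L\ge M\ge1$.
The polytope has at most $n$ facets and at most $nM^2\lambda^2\le N$ vertices.
Since $LMh\le n$ and $h^2/(4m)=r=4\lambda$, the probability \eqref{eq:fail} is at most $14n^{-3}\le 1/n$.
Finally,
\[ LMm=LM^3\lambda^3\ge\frac{nM}{2C}\ge\frac{\sqrt{nN}}{4C^2\lambda}. \]

If $\sqrt{N/n}<C\lambda$, then $\sqrt{nN}/\lambda<Cn$, and a linear bound suffices.
The product of a triangle and an $\lfloor n/3\rfloor$-gon has at most $n$ facets and at most $n\le N$ vertices.
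For any generic $f$, some vertex is at distance at least $\lfloor n/6\rfloor$ from the optimum.
This completes the proof of Theorem~\ref{Lower}.

\section{Proof of Theorem~\ref{Upper}}\label{sec:upper}

Let $(P,f)$ be a $4$-dimensional program with exactly $n$ facets and $N$ vertices, and fix a starting vertex.
The graph of $P$ is $4$-regular and has $2N$ edges.
After a small perturbation, $f$ takes distinct values at the vertices.
Let $\phi(e)$ be the probability that Random-Edge uses the edge $e$.
The expected number of pivots is $\sum_e\phi(e)$, and our goal is to show that
\begin{equation}\label{eq:goal}
\bigl|\{e:\phi(e)\ge\theta\}\bigr|=O(n/\theta^2)\qquad\text{for } 0<\theta\le1.
\end{equation}

We begin with an isoperimetric inequality.
An edge \emph{spans} a number $t$ if $t$ lies strictly between the values of $f$ at its endpoints.
The \emph{width} of a set $S$ of edges is the largest number of its edges that span a common number.
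Let $\partial S$ be the set of vertices incident both to an edge in $S$ and to an edge outside $S$.

\begin{lem}\label{lem:iso}
If $S$ has width at most $w$, where $w\ge1$, then $|S|\le 300\,w\,(|\partial S|+n)$.
\begin{proof}
By the upper bound theorem~\cite{Mc70}, a $4$-polytope with $k$ facets has at most $k(k-3)/2$ vertices.
In particular $|S|\le n^2$, so we may assume that $w\le n$.

Let $U$ be the set of endpoints of edges in $S$, so that $|S|\le2|U|$.
Sort $U$ by the value of $f$.
Divide it into $g$ consecutive groups of exactly $q=\lceil32w^2\rceil$ vertices and a remainder of fewer than $q$ vertices.

Consider one of the $g$ groups $G$, and let $k$ be the number of facets that contain a vertex of $G$.
The inequalities of these facets define a pointed polyhedron, and every element of $G$ is one of its vertices.
One more inequality makes it bounded without removing a vertex.
Hence $q\le(k+1)(k-2)/2\le k^2/2$, and so $k\ge8w$.

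Next we count the edges with exactly one endpoint in $G$.
If such an edge is in $S$, then its other endpoint is in $U\setminus G$.
So it spans a number just below $\min f(G)$ or a number just above $\max f(G)$, and there are at most $2w$ edges of this kind.
If it is not in $S$, then its endpoint in $G$ belongs to $\partial S$, and there are at most $3|G\cap\partial S|$ edges of this kind.

Let $n_G$ be the number of facets all of whose vertices are in $G$.
The graph of a facet is connected, so each of the other $k-n_G$ facets contains an edge with exactly one endpoint in $G$.
Every edge lies in three facets.
Therefore
\[ 8w\le k\le 6w+9|G\cap\partial S|+n_G. \]
Summing over the groups gives $2wg\le9|\partial S|+n$.
Since $q\le33w^2$ and $w\le n$, we conclude that
\[ |S|\le2q(g+1)\le 33w\,(9|\partial S|+n+2w)\le300\,w\,(|\partial S|+n). \qedhere \]
\end{proof}
\end{lem}

The second ingredient says that $\phi$ varies slowly.
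Fix $\theta\in(0,1]$, and put $y(e)=\exp(-\phi(e)/\theta)\in(0,1]$.
For a vertex $v$, let $\omega(v)$ be the difference between the largest and the smallest value of $y$ on the four edges at $v$.

\begin{lem}\label{lem:energy}
We have $\sum_v\omega(v)^2\le10n$.
\begin{proof}
Every facet has a unique sink.
The sink of $P$ is the sink of four facets, a vertex with three incoming edges is the sink of one facet, and no other vertex is the sink of a facet.
So exactly $n-4$ vertices have three incoming edges.
By considering sources, exactly $n-4$ vertices have three outgoing edges.
Let $X$ consist of all these vertices, the source, the sink, and the starting vertex.
Then $|X|\le2n$.

A vertex $v\notin X$ has two incoming edges $e_1,e_2$ and two outgoing edges $e_3,e_4$, and
\[ \phi(e_3)=\phi(e_4)=\frac{\phi(e_1)+\phi(e_2)}{2}. \]
Thus $y(e_3)=y(e_4)=\sqrt{y(e_1)y(e_2)}$, which lies between $y(e_1)$ and $y(e_2)$.
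Define
\[ D(v)=\sum_{e\text{ into }v}y(e)^2-\sum_{e\text{ out of }v}y(e)^2. \]
For $v\notin X$, we obtain $D(v)=(y(e_1)-y(e_2))^2=\omega(v)^2$.
For $v\in X$, we have $D(v)\ge-4$ and $\omega(v)\le1$, so $\omega(v)^2\le D(v)+5$.
Each edge enters $\sum_vD(v)$ once with each sign, so this sum is zero.
Hence $\sum_v\omega(v)^2\le5|X|\le10n$.
\end{proof}
\end{lem}

We now combine the two lemmas.
Put
\[ z(e)=\max\left\{\tfrac12-y(e),\,0\right\},\qquad Z=\sum_e z(e)^2,\qquad S_s=\{e:z(e)^2>s\}\quad(0<s<\tfrac14). \]
Every edge of $S_s$ has $\phi(e)>\theta\ln2>\theta/2$.
The walk is monotone, so it uses at most one of the edges spanning any given number, and the values of $\phi$ on these edges sum to at most $1$.
Therefore $S_s$ has width at most $w=2/\theta$.

Let $z_+(v)$ and $z_-(v)$ be the largest and the smallest value of $z$ on the edges at $v$.
Then $z_+(v)-z_-(v)\le\omega(v)$ and $\sum_v z_+(v)^2\le2Z$.
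Moreover, $v\in\partial S_s$ if and only if $z_-(v)^2\le s<z_+(v)^2$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy},
\begin{align*}
\int_0^{1/4}|\partial S_s|\,ds &=\sum_v\bigl(z_+(v)^2-z_-(v)^2\bigr)\\
&\le 2\sum_v z_+(v)\,\omega(v)\le 2\sqrt{2Z}\sqrt{10n}\le 9\sqrt{nZ}.
\end{align*}
Lemma~\ref{lem:iso} now yields
\[ Z=\int_0^{1/4}|S_s|\,ds\le300\,w\left(9\sqrt{nZ}+\frac n4\right). \]
Since $w\ge1$, it follows that $Z=O(w^2n)=O(n/\theta^2)$.
An edge with $\phi(e)\ge\theta$ has $z(e)\ge\frac12-\exp(-1)>\frac18$, so there are at most $64Z$ such edges.
This proves \eqref{eq:goal}.

Let $C'$ be the implied constant in \eqref{eq:goal}.
The expected number of pivots is
\[ \sum_e\phi(e)=\int_0^1\bigl|\{e:\phi(e)\ge\theta\}\bigr|\,d\theta
\le\int_0^\infty\min\left\{2N,\frac{C'n}{\theta^2}\right\}d\theta=2\sqrt{2C'nN}, \]
which completes the proof of Theorem~\ref{Upper}.

\section{Concluding remarks}

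Section~\ref{sec:upper} uses $f$ only to order the vertices and to ensure that $P$ and each of its facets have a unique source and a unique sink.
Replacing $f$ by a topological ordering, we obtain the upper bound in the abstract setting in which Gillmann~\cite{Gi06} proved Theorem~\ref{Gi06}.

\begin{obs}\label{Obs}
Orient the graph of a simple $4$-polytope with $n$ facets and $N$ vertices acyclically, so that every face has a unique source and a unique sink.
Then Random-Edge takes $O(\sqrt{nN})$ expected pivots from any vertex.
\end{obs}

We have not determined $R(4,n,N)$ for $N>n^{5/3}$, so the exponent of $R(4,n)$ remains between $4/3$ and $3/2$.
Our construction stops at $4/3$ because each of its $LM$ grids needs about $\sqrt m$ facets of its own to collect the walk.
Ignoring logarithms, the conditions $Lm\le n$, $LM\sqrt m\le n$, and $M\le L$ force $LMm\le n^{4/3}$.
Whether $R(4,n)=n^{4/3+o(1)}$ is left open.

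\end{document}
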